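\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Hard Safety Constraints in Continuous State Spaces with\\ Multi-class Support Vector Machines of Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most methods for constrained reinforcement learning (RL) enforce soft constraints, and the multi-class support vector machine (SVM) that Kim et al.\ proposed for hard constraints uses one support vector per state. We remove this curse of dimensionality for linear systems. Consider a system with a $d$-dimensional continuous state, $L$ linear constraints, and actions on a grid, which must follow arbitrary continuous-valued commands. If any policy satisfies the constraints at all times, then so does a Gaussian multi-class SVM with $O(Ld^2\log d)$ support vectors, once the grid is refined by $O(\log\log L)$ bits per input. Rounded linear feedback can need $(\frac12-o(1))\log_2 d$ additional bits. The bounds depend on neither the horizon nor a stability margin. The SVM is given in closed form by the solution of a convex program whose safety constraints are all soft. The mechanism extends to every deterministic system: one greedy step on a Critic with a discount factor larger than one turns a chance constraint at lag $\tau$ into a hard constraint, up to the exact threshold $(\tau-1)^{\tau-1}/\tau^\tau$.
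\end{abstract}

\section{Introduction}
Reinforcement learning (RL) is increasingly applied to physical systems, where a single violation of a state constraint can damage the hardware \cite{garcia}. Many of these systems, such as power converters and plants with switched actuators, have a continuous state and finitely many actions. In this paper, we ask whether a small policy can keep such a system safe forever, and how much it loses against the best policy of any size.

Most constrained RL methods bound an expected cost \cite{achiam} or a probability of violation \cite{thorpe,schmid,cordiano,majumdar}. Kim et al.\ \cite{kim} instead pursued hard constraints for deterministic systems. They represented the policy by a multi-class support vector machine (MC-SVM) with the Gaussian kernel, because an SVM comes from a convex problem. Their analytic solution makes every state a support vector, and it presupposes that every visited state has a safe action. They left continuous state spaces open and named the curse of dimensionality as the obstacle. Other SVM descriptions of safe sets \cite{deffuant,srinivasan} also rely on a grid or on samples that cover the region of interest.

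For linear systems with discrete inputs, the standard designs round a linear feedback signal \cite{azuma} or use a quadratic Lyapunov function \cite{aguilera}. They treat the rounding error as a worst-case disturbance, and we show that rounded linear feedback can be worse than the optimum by a factor of order $\sqrt d/\log d$ in dimension $d$. Other rounding rules come from mixed-integer control \cite{sager} and online discrepancy theory \cite{spencer,kulkarni}, but their general bounds grow with the horizon. We know of no earlier policy of polynomial size that is within a polylogarithmic factor of all policies over an infinite horizon.

Our main result, Theorem 3, gives such a policy. The underlying idea is that, in a deterministic system, the randomness in a soft guarantee belongs to the agent, who can replace it by a deliberate choice. For a linear system, the Critic that guides this choice is a short sum of exponentials, and its greedy policy is exactly a Gaussian MC-SVM. Conversely, every safe policy yields a soft guarantee, so little is lost by starting from one.

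Several tools are borrowed. Derandomization by exponential potentials is due to Spencer \cite{spencer} and Raghavan \cite{raghavan}. Geometric weights for avoiding patterns in infinite sequences appear in Miller \cite{miller}. The safety part of our Theorem 1 is a control version of that argument and of the one-sided local lemma \cite{pegden}; its threshold is Shearer's constant \cite{shearer}, and its cost bound is analogous to \cite{hss}. The filter in Lemma 1 comes from speech coding \cite{atal}. For a single time step, our problem is a lattice covering problem, whose Gaussian relaxations were studied by Dadush and Regev \cite{dadush}. We use the reverse Minkowski theorem \cite{rsd} from that line of work.

Section \ref{sec:2} states the problem. Section \ref{sec:3} constructs the policy and presents its guarantees. Section \ref{sec:4} gives examples on sharpness and on earlier designs, and Section \ref{sec:5} concludes.

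\section{Problem Formulation}\label{sec:2}
As in \cite{kim}, the dynamics is deterministic and known. In its general form, it is
\begin{equation}
x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U=\{u_{(k)}\}_{k=1}^M, \label{eq:general}
\end{equation}
where $\mathcal X$ is any measurable space. The \emph{hard constraint} requires $x_t$ to lie in a given set of safe states for all $t\ge0$.

Our main results concern the linear system
\begin{equation}
x_{t+1}=Ax_t+B(u_t-w_t),\qquad x_0=0,\quad x_t\in\R^d,\quad u_t\in\Z^q. \label{eq:linear}
\end{equation}
The \emph{command} $w_t$ is observed before $u_t$ is chosen. It is an arbitrary element of a bounded set $\mathcal W\supseteq[0,1]^q$. A constant command gives a regulation problem with autonomous dynamics. In general, $w_t$ is the action of any continuous-action policy, possibly one that is still learning, and $x_t$ is the deviation of the plant from the trajectory that this policy would produce. A bound on $x_t$ therefore transfers that policy's safety margins, and its Lipschitz rewards, to the discrete actions.

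Let $C\in\R^{L\times d}$ have rows $c_j^\top$. The \emph{level} of a policy $\pi$ and the optimal level are
\begin{equation}
\rho(\pi)=\sup_{w_0,w_1,\ldots\in\mathcal W}\ \sup_{t\ge0}\ \|Cx_t\|_\infty,\qquad \rho^*=\inf_\pi\rho(\pi).
\end{equation}
The infimum is over all policies for which $u_t$ is a Borel function of the history up to $w_t$. The hard constraint is $\rho(\pi)\le1$. Actuator limits are included by appending $u_t-w_t$ to the next state.

We assume that $B$ and $C$ have full column rank. Then $q\le d\le L$, the safe set is bounded, and a policy of finite level uses finitely many actions. We also take $(A,B)$ to be controllable, which loses nothing because $x_t$ stays in the reachable subspace. The matrix $A$ need not be stable.

With $z=(x,w)$, an \emph{MC-SVM policy with $N$ support vectors} has the functional form used in \cite{kim}, here with zero offsets:
\begin{equation}
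\pi(z)=u_{(k^*)},\quad k^*\in\arg\max_k h_{(k)}(z),\qquad h_{(k)}(z)=\sum_{i=1}^N\alpha_{(k)}^{(i)}\exp\bigl(-\eta\|z-z^{(i)}\|^2\bigr). \label{eq:svm}
\end{equation}
We design the real coefficients $\alpha^{(i)}_{(k)}$ and the centers $z^{(i)}$ directly, without fitting labeled states. The objective is to make $\rho(\pi)$ close to $\rho^*$ with $N$ polynomial in $d$ and $L$.

\section{Solution Approach}\label{sec:3}
We start with the general system (\ref{eq:general}). Fix a stationary randomized policy, called the \emph{soft policy}. Let $\mathbb P_x$ be its law from $x_0=x$, and let $T$ be the first time $t\ge0$ at which $x_t$ is unsafe.

\medskip\noindent\textbf{Definition 1} For an integer $\tau\ge2$, the \emph{threshold} $p_\tau$ and the \emph{Critic} $\Phi$ are
\begin{equation}
p_\tau=\frac{(\tau-1)^{\tau-1}}{\tau^\tau}>\frac1{e\tau},\qquad \Phi(x)=\sum_{s=0}^{\tau-1}\gamma^s\psi_s(x),\qquad \gamma=\frac{\tau}{\tau-1}, \label{eq:critic}
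\end{equation}
where $\psi_s(x)=\mathbb P_x(T=s)$.

\medskip
The Critic only evaluates the soft policy, with a discount factor above one. The soft policy itself may fail with probability one from every state.

\medskip\noindent\textbf{Theorem 1} Suppose that $\mathbb P_x(T=\tau)\le p$ for every safe state $x$, and that $\Phi(x_0)<1$.
\begin{enumerate}
\item \textit{Safety}: If $p\le p_\tau$, the greedy policy $\pi(x)\in\arg\min_u\Phi(f(x,u))$ is safe at all times.
\item \textit{Performance}: Let $p<p_\tau$, and let $c\ge0$ be a bounded cost with $\E_x[c(x_\tau)\mathbf 1_{T>\tau}]\le J$ for every safe $x$. Then a deterministic stationary policy is safe at all times and has long-run average cost at most $\kappa J$. Here $\kappa=r^{1-\tau}/(\tau r-\tau+1)$, where $r\in(1/\gamma,1]$ solves $r^{\tau-1}(1-r)=p$. In particular, $\kappa=1+O(p\tau)$ as $p\tau\to0$.
\item \textit{Sharpness}: For every $p>p_\tau$, there is a system satisfying both hypotheses in which every policy violates the constraint.
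\end{enumerate}
\begin{proof} See Appendix. \end{proof}

For example, suppose that the soft policy is within total variation distance $\epsilon$ of its stationary law after $\tau$ steps from every state. Then the first hypothesis holds with $p$ equal to its long-run violation frequency plus $\epsilon$.

For the linear system, the soft policy will round a linear feedback signal at random.

\medskip\noindent\textbf{Definition 2} A matrix $\Sigma\succ0$ is a \emph{rounding covariance} if, for every $v\in\R^q$, there is a random $U\in\Z^q$ such that
\begin{equation}
\E\exp\bigl(\theta^\top(U-v)\bigr)\le\exp\bigl(\theta^\top\Sigma\theta/2\bigr)\quad\text{for all }\theta\in\R^q. \label{eq:round}
\end{equation}

By Hoeffding's lemma, independent unbiased rounding of the coordinates shows that $I/4$ is a rounding covariance. Lemma 4 in the Appendix shows the same for every $\Sigma$ with
\begin{equation}
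\Sigma\succ0,\qquad \sum_{k\in\Z^q\setminus\{0\}}\exp\bigl(-\pi^2k^\top\Sigma k/2\bigr)\le\frac12. \label{eq:theta}
\end{equation}

The soft constraints bound the stationary variance of each output $c_j^\top x$. For a symmetric matrix $Z$ of order $d+q$, let $Z_{11}$ be its leading block of order $d$. Writing $W=B\Sigma B^\top$, we require
\begin{equation}
Z\succeq0,\qquad Z_{11}\succeq[A\ B]\,Z\,[A\ B]^\top+W,\qquad c_j^\top Z_{11}c_j\le\sigma^2\quad(j=1,\ldots,L). \label{eq:soft}
\end{equation}
The matrix $Z$ plays the role of the joint covariance of the state and the mean input. These constraints allow arbitrarily slow closed-loop modes, for which the lag $\tau$ would be unbounded. The next lemma removes such modes at almost no cost in variance.

\medskip\noindent\textbf{Lemma 1} Let (\ref{eq:soft}) hold with $\Sigma\succ0$. Let $0<\epsilon\le1/2$, $\delta=\epsilon/(3d)$, and $R=1+\delta^2$. There are explicit matrices $G$ and $X\succ0$ such that $F=A+BG$ satisfies
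\begin{equation}
X\succeq R^2FXF^\top+W,\qquad X\preceq e^{2\epsilon}Z_{11}. \label{eq:damped}
\end{equation}
\begin{proof} See Appendix. \end{proof}

Given these matrices, the MC-SVM is constructed as follows:
\begin{itemize}
\item Put $\bar\sigma=e^\epsilon\sigma$ and $m=2(L+d)$. Let $a_1^\top,\ldots,a_m^\top$ be the rows of $\pm C$ and $\pm\bar\sigma X^{-1/2}$, and set
\begin{equation}
\tau=\Bigl\lceil\frac{18d^2}{\epsilon^2}\ln\frac{\sqrt d}{\epsilon}\Bigr\rceil,\qquad N=m\tau,\qquad \Lambda=\frac{\bar\sigma\sqrt{2\ln(eN)}}{1-\epsilon},\qquad \beta=\frac{(1-\epsilon)\Lambda}{\bar\sigma^2}. \label{eq:params}
\end{equation}
\item Define the Critic $\Phi$ by (\ref{eq:critic}), with the probabilities replaced by Chernoff bounds:
\begin{equation}
\psi_s(x)=\sum_{j=1}^m\exp\Bigl(\beta\bigl(a_j^\top F^sx-\Lambda\bigr)+\frac{\beta^2v_{j,s}}2\Bigr),\qquad v_{j,s}=\sum_{i<s}a_j^\top F^iW(F^i)^\top a_j. \label{eq:psi}
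\end{equation}
\item Let $\mathcal U=\{u_{(k)}\}$ consist of all $u\in\Z^q$ for which some $x$ and $w\in\mathcal W$ satisfy $\|Cx\|_\infty\le\Lambda$ and $\|C(Ax+B(u-w))\|_\infty\le\Lambda$. This set is finite.
\item For any $\eta>0$ and each pair $i=(j,s)$ with $1\le j\le m$ and $0\le s<\tau$, set
\begin{equation}
\begin{split}
z^{(i)}&=\frac{\beta}{2\eta}[A\ \ {-B}]^\top(F^s)^\top a_j,\\
\alpha^{(i)}_{(k)}&=-\gamma^s\exp\Bigl(\eta\|z^{(i)}\|^2+\beta\bigl(a_j^\top F^sBu_{(k)}-\Lambda\bigr)+\frac{\beta^2v_{j,s}}2\Bigr).
\end{split}\label{eq:analytic}
\end{equation}
\end{itemize}

\noindent\textbf{Theorem 2} Let $\Sigma$ be a rounding covariance and let (\ref{eq:soft}) hold. For every $\eta>0$ and every tie-breaking rule, the MC-SVM policy given by (\ref{eq:svm}) and (\ref{eq:analytic}) satisfies
\begin{equation}
\rho(\pi)\le\Lambda=\frac{e^\epsilon}{1-\epsilon}\,\sigma\sqrt{2\ln(eN)}. \label{eq:level}
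\end{equation}
\begin{proof} See Appendix. \end{proof}

It remains to choose the soft design. We use the program
\begin{equation}
(\sigma^*)^2=\inf\bigl\{\sigma^2\ :\ (Z,\Sigma,\sigma^2)\text{ satisfies (\ref{eq:theta}) and (\ref{eq:soft})}\bigr\}, \label{eq:program}
\end{equation}
which is convex and has $O(d^2)$ variables. It is feasible: take $\Sigma$ to be a large multiple of $I$ and $Z$ to be the stationary covariance under a stabilizing gain. Algorithm \ref{alg} collects the steps.

\begin{algorithm}[t]
Find a feasible point of (\ref{eq:program}) with $\sigma\le2\sigma^*$.

Compute $G$ and $X$ by Lemma 1 with $\epsilon=1/2$.

Compute the support vectors and coefficients by (\ref{eq:analytic}).

\For{$t=0,1,2,\ldots$}{
Observe $z_t=(x_t,w_t)$ and take the action $\pi(z_t)$ in (\ref{eq:svm}).
}
\caption{MC-SVM policy for hard constraints}\label{alg}
\end{algorithm}

We can now state the main result. All implied constants are absolute.

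\medskip\noindent\textbf{Theorem 3} The policy $\pi$ of Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item \textit{Size}: It has $N=O(Ld^2\log(2d))$ support vectors.
\item \textit{Near-optimality among all policies}:
\begin{equation}
\frac{\sigma^*}{33(\log_2q+2)}\le\rho^*\le\rho(\pi)\le O\bigl(\sqrt{\log(2L)}\bigr)\,\sigma^*. \label{eq:main}
\end{equation}
Hence $\rho(\pi)\le O\bigl(\log(2q)\sqrt{\log(2L)}\bigr)\rho^*$.
\item \textit{Safety}: Suppose that some policy with actions in $\Z^q$ satisfies the hard constraint. Then a rescaling of $\pi$, which is an MC-SVM with $N$ support vectors and actions in $n^{-1}\Z^q$, satisfies the same constraint. Here $n$ is an integer with
\[
\log_2n\le\tfrac12\log_2\ln(2L)+\log_2\ln(2q)+O(1).
\]
\end{enumerate}
\begin{proof}
The size follows from (\ref{eq:params}) and $d\le L$. It gives $\ln(eN)=O(\log(2L))$, so Lemma 4 and Theorem 2 prove the last inequality in (\ref{eq:main}). The first inequality is Lemma 5 in the Appendix. For the third statement, $\rho^*\le1$ gives $\Lambda=O(\log(2q)\sqrt{\log(2L)})$. Let $n=\lceil\Lambda\rceil$ and apply Theorem 2 with the command set $n\mathcal W$, which changes only the list of actions. Dividing states, actions, and commands by $n$ preserves (\ref{eq:linear}) and the form (\ref{eq:svm}). The resulting level is at most $\Lambda/n\le1$.
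\end{proof}

\noindent\textbf{Remark 1}. For a single input, one can fix $\Sigma=1/4$ in place of (\ref{eq:theta}). The design is then a semidefinite program, and Lemma 5 shows that its optimal $\sigma$ is at most $\sqrt3\,\rho^*$.

\section{Analytical Examples}\label{sec:4}
Both examples have one input, $\mathcal W=[0,1]$, and the state $x_t=(e_{t-1},\ldots,e_{t-d})$, where $e_t=u_t-w_t$. The rows of $C$ are unit vectors, and they include the $d$ coordinate vectors. Since $AA^\top+BB^\top=I$, (\ref{eq:soft}) holds with $\Sigma=1/4$, $Z=\operatorname{diag}(I/4,0)$, and $\sigma=1/2$.

The first example shows that the factor $\sqrt{2\ln(eN)}$ in Theorem 2 is sharp, including its constant. Let $L\to\infty$ and $d=\lceil\ln^2L\rceil$. With $\epsilon=1/\ln L$, we have $N=L^{1+o(1)}$ and $\rho(\pi)\le(1+o(1))\sigma\sqrt{2\ln L}$. Take the other $L-d$ rows to be $g_j/\|g_j\|$, for independent standard Gaussian vectors $g_j$. With probability tending to one, all $\|g_j\|$ are at most $\sqrt d+2\sqrt{\ln L}=(1+o(1))\sqrt d$.

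Under the constant command $1/2$, every policy has $x_d\in(\Z+\frac12)^d$, so $\|x_d\|\ge\sigma\sqrt d$. If $\|x_d\|_\infty>\ln L$, a coordinate row already exceeds $\ln L$. There are $\exp(O(\ln^3L))$ other possible vectors. Fix $\theta\in(0,1)$. For each such vector $x$ and large $L$, the Gaussian tail gives
\[
\mathbb P\Bigl(\max_j|g_j^\top x|\le(1-\theta)\sqrt{2\ln L}\,\|x\|\Bigr)\le\exp\bigl(-L^{1-(1-\theta)^2-o(1)}\bigr)\le\exp(-L^\theta).
\]
A union bound, with $\theta\to0$ slowly, yields matrices $C$ for which $\rho^*\ge(1-o(1))\sigma\sqrt{2\ln L}$. On these systems the MC-SVM is optimal up to a factor $1+o(1)$.

The second example compares the MC-SVM with rounded linear feedback,
\begin{equation}
u_t=\operatorname{round}\Bigl(w_t+\sum_{s\ge1}k_se_{t-s}\Bigr), \label{eq:linq}
\end{equation}
with arbitrary coefficients $k_s$. This class contains linear error-feedback quantizers, such as the optimal ones in \cite{azuma}, and every policy that minimizes a positive definite quadratic form of the next state.

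For independent uniform signs $\xi_0,\ldots,\xi_{d-1}$ and fixed $i\ge1$, the products $\xi_s\xi_{s-i}$ are independent. By Hoeffding's inequality and a union bound, we can therefore fix signs with $|\sum_s\xi_s\xi_{s-i}|\le\sqrt{2d\ln(2d)}$ for $1\le i<d$. Let $C$ have the single additional row $g=\xi/\sqrt d$. Theorem 2 gives an MC-SVM of level $O(\sqrt{\log d})$.

Under (\ref{eq:linq}), the commands can set the residuals $n_t=e_t-\sum_sk_se_{t-s}$ to any values in $(-\frac12,\frac12)$. Moreover, $e=S*n$ for a causal sequence $S$ with $S_0=1$. The level is therefore at least $\frac12\max\{\|S\|_1,\|g*S\|_1\}$, and
\[
\|g*S\|_1\ge\sum_{s=0}^{d-1}\xi_s(g*S)_s\ge\sqrt d-\sqrt{2\ln(2d)}\,\|S\|_1.
\]
Every policy (\ref{eq:linq}) thus has level $\Omega(\sqrt{d/\log d})$. Refining the grid by a factor $n$ divides this bound by $n$, so such a policy needs $(\frac12-o(1))\log_2d$ additional bits to reach $\rho^*$.

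\section{Conclusions and Future Work}\label{sec:5}
We showed that a soft constraint in a deterministic system can be made hard by one greedy step, up to an exact threshold. For linear systems with actions on a grid, the resulting policy is a Gaussian MC-SVM of polynomial size. It comes from a convex program and is within a polylogarithmic factor of every policy over an infinite horizon.

We do not know whether an MC-SVM of polynomial size can always come within a constant factor of $\rho^*$, or whether the factor $\log(2q)$ is needed. For nonlinear systems, Theorem 1 gives a safe policy but no bound on its size. Learning the Critic without a model, while retaining the hard guarantee, also remains open.

\section*{Broader Impact}
The guarantees assume an exact model and exact arithmetic. Both assumptions would have to be checked before use on hardware.

\section*{Appendix}
We first isolate the inequality shared by Theorems 1 and 2.

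\medskip\noindent\textbf{Lemma 2} Let $\psi_0,\ldots,\psi_\tau$ be nonnegative functions, and define $\Phi$ by (\ref{eq:critic}). Suppose that a state $x$ and a random state $x'$ satisfy $\Phi(x)<1$, $\psi_\tau(x)\le p_\tau$, and $\E\psi_s(x')\le\psi_{s+1}(x)$ for $0\le s<\tau$. Then $\E\Phi(x')<1$.
\begin{proof}
Since $\gamma^{\tau-1}p_\tau=1/\tau=1-1/\gamma$,
\[
\E\Phi(x')\le\sum_{s=0}^{\tau-1}\gamma^s\psi_{s+1}(x)\le\frac{\Phi(x)}\gamma+\gamma^{\tau-1}p_\tau<1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem 1]
The function $\psi_0$ is the indicator of the unsafe states, so $\Phi(x)<1$ implies that $x$ is safe. For safe $x$, the Markov property gives $\E_x\psi_s(x_1)=\psi_{s+1}(x)$. By Lemma 2, some action keeps $\Phi$ below one, and hence the greedy action does. The first statement follows by induction.

For the second statement, the function $r^{\tau-1}(1-r)$ decreases from $p_\tau$ to $0$ on $[1/\gamma,1]$. Thus $r$ exists, and $\tau r-\tau+1>0$. Also $1-r=pr^{1-\tau}\le ep$, which gives the estimate for $\kappa$. Put $c_s(x)=\E_x[c(x_s)\mathbf 1_{T>s}]$ and
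\[
H=1-\sum_{s=0}^{\tau-1}r^{-s}\psi_s,\qquad V=\sum_{s=0}^{\tau-1}r^{-s}\bigl(c_s+\kappa Js\,\psi_s\bigr).
\]
Then $H\le1$, $V\ge0$, and $H(x_0)\ge1-\Phi(x_0)>0$. Let $H(x)>0$, so that $x$ is safe. Shifting the summation index gives
\[
\E_xH(x_1)=1-r(1-H(x))-r^{1-\tau}\psi_\tau(x)\ge rH(x).
\]
In the same way,
\begin{align*}
\E_xV(x_1)&=r\bigl[V(x)-c(x)-\kappa J(1-H(x))\bigr]+r^{1-\tau}\bigl[c_\tau(x)+\kappa J(\tau-1)\psi_\tau(x)\bigr]\\
&\le r\bigl[V(x)-c(x)+\kappa JH(x)\bigr]+J\bigl[r^{1-\tau}-\kappa r+\kappa(\tau-1)(1-r)\bigr].
\end{align*}
The last bracket vanishes by the definition of $\kappa$. Among the successors with $H>0$, let the policy choose one, $x'$, that minimizes $V/H$. Then
\[
\frac{V(x')}{H(x')}\le\frac{\E_xV(x_1)}{\E_x\max\{H(x_1),0\}}\le\frac{\E_xV(x_1)}{rH(x)}\le\frac{V(x)}{H(x)}-c(x)+\kappa J,
\]
where the last step uses $H(x)\le1$. This policy keeps $H$ positive, so it is safe. Summing over time gives $\sum_{t<n}c(x_t)\le n\kappa J+V(x_0)/H(x_0)$.

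For the third statement, take safe states $0,\ldots,n$ and one unsafe state. At $i<n$, one action leads to $i+1$ and the other leads to the unsafe state. At $n$, both lead to the unsafe state, so every policy fails. Let the soft policy choose the second action with probability $i/n$. Then
\[
\mathbb P_i(T=\tau)\le\Bigl(1-\frac in\Bigr)^{\tau-1}\frac{i+\tau}n\le p_\tau+\frac\tau n,\qquad \Phi(0)\le\frac{e\tau^2}n.
\]
Both hypotheses hold for $x_0=0$ and large $n$.
\end{proof}

The next lemma is the usual passage from a covariance to a feedback gain.

\medskip\noindent\textbf{Lemma 3} Let $\Sigma\succ0$, $R\ge1$, $Z\succeq0$, and $Z_{11}\succeq R^2[A\ B]Z[A\ B]^\top+W$. Put $G=Z_{21}Z_{11}^{+}$, where $+$ denotes the pseudoinverse, and $F=A+BG$. Then
\[
Z_{11}\succeq R^2FZ_{11}F^\top+W,\qquad Z_{11}\succeq\sum_{s\ge0}F^sW(F^s)^\top\succ0,
\]
and all eigenvalues of $F$ lie in the open unit disk.
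\begin{proof}
The Schur complement gives $Z\succeq[I\ G^\top]^\top Z_{11}[I\ G^\top]$, which proves the first inequality. Iterating it bounds the series. The series is positive definite because $(F,B)$ is controllable. If $y^*F=\lambda y^*$ with $y\ne0$, controllability gives $y^*Wy>0$. Convergence of $\sum_s|\lambda|^{2s}y^*Wy$ then forces $|\lambda|<1$.
\end{proof}

\begin{proof}[Proof of Lemma 1]
Apply Lemma 3 to (\ref{eq:soft}), with $1$ in place of $R$, to obtain $G_0$ and $F_0=A+BG_0$. Let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of $F_0$, and put $\nu_i=(1-\delta)\lambda_i$. Define
\[
S(\zeta)=\prod_{i=1}^d\frac{1-\lambda_i\zeta}{1-\nu_i\zeta}=\sum_{s\ge0}S_s\zeta^s,\qquad P(\zeta)=S(\zeta)(I-\zeta F_0)^{-1}B\Sigma^{1/2}=\sum_{s\ge0}P_s\zeta^s.
\]
The coefficients are real, and Cramer's rule gives
\begin{equation}
P(\zeta)=\frac{\operatorname{adj}(I-\zeta F_0)B\Sigma^{1/2}}{\prod_i(1-\nu_i\zeta)}, \label{eq:cramer}
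\end{equation}
with a numerator of degree less than $d$. Since $(1-\delta)R<1$, both series converge on a disk of radius larger than $R$.

Comparing coefficients in $(I-\zeta F_0)P=SB\Sigma^{1/2}$ gives $P_0=B\Sigma^{1/2}$ and
\[
P_{s+1}=AP_s+BQ_s,\qquad\text{where } Q_s=G_0P_s+S_{s+1}\Sigma^{1/2}.
\]
Consequently, the matrices
\[
\tilde Z=\sum_{s\ge0}R^{2s}\begin{bmatrix}P_s\\Q_s\end{bmatrix}\begin{bmatrix}P_s\\Q_s\end{bmatrix}^\top,\qquad X=\tilde Z_{11}
\]
satisfy $X=R^2[A\ B]\tilde Z[A\ B]^\top+W$. Lemma 3 applied to $\tilde Z$ gives $X\succ0$, the gain $G$, and the first inequality in (\ref{eq:damped}).

For the second inequality, fix $a\in\R^d$. Let $\|\cdot\|_{(r)}$ be the root mean square of the Euclidean norm on the circle $|\zeta|=r$. By Parseval's identity, $a^\top Xa=\|a^\top P\|_{(R)}^2$. Consider the Blaschke product
\[
b(\zeta)=\prod_{i=1}^d\frac{\zeta-\bar\nu_i}{1-\nu_i\zeta},
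\]
which has modulus one on the unit circle. By (\ref{eq:cramer}), $a^\top P/b$ is a power series in $1/\zeta$ that converges for $|\zeta|\ge1$. Hence
\[
\|a^\top P/b\|_{(R)}\le\|a^\top P/b\|_{(1)}=\|a^\top P\|_{(1)}.
\]
On $|\zeta|=R$, we have $|\zeta-\bar\nu|^2-|1-\nu\zeta|^2=(R^2-1)(1-|\nu|^2)$. Thus the modulus of the $i$th factor of $b$ on this circle is at most
\[
\frac{R-|\nu_i|}{1-R|\nu_i|}\le\frac{R-(1-\delta)}{1-R(1-\delta)}\le\frac{1+\delta}{1-\delta}.
\]
The map $y\mapsto(1-y)/(1-(1-\delta)y)$ sends the closed unit disk onto the disk with diameter $[0,(1-\delta/2)^{-1}]$. Therefore $|S|\le(1-\delta/2)^{-d}$ on the unit circle. Finally, Lemma 3 and Parseval's identity give $\|a^\top(I-\zeta F_0)^{-1}B\Sigma^{1/2}\|_{(1)}^2\le a^\top Z_{11}a$. Combining these bounds and using $\delta\le1/6$,
\[
\sqrt{a^\top Xa}\le\Bigl(\frac{1+\delta}{(1-\delta)(1-\delta/2)}\Bigr)^d\sqrt{a^\top Z_{11}a}\le e^{3\delta d}\sqrt{a^\top Z_{11}a}=e^\epsilon\sqrt{a^\top Z_{11}a}.\qedhere
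\]
\end{proof}

\begin{proof}[Proof of Theorem 2]
Expanding the square in the Gaussian kernel and substituting (\ref{eq:analytic}) gives
\[
h_{(k)}(z)=-e^{-\eta\|z\|^2}\,\Phi\bigl(Ax+B(u_{(k)}-w)\bigr).
\]
The MC-SVM therefore minimizes, over $\mathcal U$, the value of $\Phi$ at the next state. If $\Phi(x)<1$, then every term of $\psi_0(x)$ is below one, so $a_j^\top x<\Lambda$ for all $j$. In particular, $\|Cx\|_\infty<\Lambda$. It suffices to prove that $\Phi(x_t)<1$ for all $t$.

By (\ref{eq:soft}), (\ref{eq:damped}), and the choice of the vectors $a_j$, we have $v_{j,s}\le a_j^\top Xa_j\le\bar\sigma^2$. Thus, whenever $a_j^\top F^sx\le\epsilon\Lambda$ for all $j$,
\begin{equation}
\psi_s(x)\le m\exp\Bigl(-\beta(1-\epsilon)\Lambda+\frac{\beta^2\bar\sigma^2}2\Bigr)=m\exp\Bigl(-\frac{(1-\epsilon)^2\Lambda^2}{2\bar\sigma^2}\Bigr)=\frac1{e\tau}. \label{eq:tail}
\end{equation}
This applies to $x=0$ for every $s$. Since $\gamma^s<e$ for $s<\tau$, we obtain $\Phi(0)<1$.

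Now let $\Phi(x)<1$ and $w\in\mathcal W$. The rows of $\pm\bar\sigma X^{-1/2}$ give $\|X^{-1/2}x\|\le\sqrt d\,\Lambda/\bar\sigma$. By (\ref{eq:damped}), the operator norm of $X^{-1/2}FX^{1/2}$ is at most $1/R$. Since $\ln R\ge\delta^2/2=\epsilon^2/(18d^2)$,
\[
|a_j^\top F^\tau x|\le\|X^{1/2}a_j\|\,R^{-\tau}\,\|X^{-1/2}x\|\le R^{-\tau}\sqrt d\,\Lambda\le\epsilon\Lambda.
\]
By (\ref{eq:tail}), $\psi_\tau(x)\le p_\tau$. Let $U$ satisfy (\ref{eq:round}) for $v=w+Gx$, and put
\[
x'=Ax+B(U-w)=Fx+B(U-v).
\]
Applying (\ref{eq:round}) with $\theta=\beta B^\top(F^s)^\top a_j$ to each term of (\ref{eq:psi}) gives $\E\psi_s(x')\le\psi_{s+1}(x)$. By Lemma 2, some $u\in\Z^q$ has $\Phi(Ax+B(u-w))<1$. Both $x$ and this successor satisfy the constraints at level $\Lambda$, so $u\in\mathcal U$. The action of the MC-SVM therefore also keeps $\Phi$ below one, which completes the induction.
\end{proof}

Condition (\ref{eq:theta}) is a smoothing condition in the sense of \cite{mr}. We tilt a discrete Gaussian so that (\ref{eq:round}) holds without a prefactor, which would otherwise accumulate over time.

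\medskip\noindent\textbf{Lemma 4} Every $\Sigma$ satisfying (\ref{eq:theta}) is a rounding covariance.
\begin{proof}
Put $\Gamma=\Sigma/2$, $s_k=2\pi^2k^\top\Gamma k$, and $\vartheta(y)=\sum_{k\in\Z^q}e^{-s_k}\cos(2\pi k^\top y)$. By (\ref{eq:theta}), $\sum_{k\ne0}e^{-s_k/2}\le1/2$. Squaring gives $\sum_{k\ne0}e^{-s_k}\le1/4$, so $3/4\le\vartheta\le5/4$. Fix $v\in\R^q$. Completing the square and applying Poisson summation,
\begin{align*}
\ell(\xi)&:=\ln\sum_{u\in\Z^q}\exp\Bigl(-\tfrac12(u-v)^\top\Gamma^{-1}(u-v)+\xi^\top(u-v)\Bigr)\\
&=\text{const}+\tfrac12\xi^\top\Gamma\xi+\ln\vartheta(v+\Gamma\xi).
\end{align*}
The second derivative of $\xi\mapsto\vartheta(v+\Gamma\xi)$ in a direction $\theta$ is at most
\[
\sum_{k\ne0}4\pi^2(k^\top\Gamma\theta)^2e^{-s_k}\le\theta^\top\Gamma\theta\sum_{k\ne0}2s_ke^{-s_k}\le\frac2e\,\theta^\top\Gamma\theta,
\]
by the Cauchy--Schwarz inequality and $se^{-s/2}\le2/e$. Since $(\ln\vartheta)''\le\vartheta''/\vartheta$ and $2/e<3/4$, we obtain $\nabla^2\ell\preceq2\Gamma=\Sigma$.

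As $\ln\vartheta$ is bounded, $\ell$ has a minimizer $\xi_0$. Let $\mathbb P(U=u)$ be proportional to the term indexed by $u$ in the sum defining $\ell(\xi_0)$. Because $\nabla\ell(\xi_0)=0$,
\[
\ln\E\exp\bigl(\theta^\top(U-v)\bigr)=\ell(\xi_0+\theta)-\ell(\xi_0)\le\theta^\top\Sigma\theta/2.\qedhere
\]
\end{proof}

The last lemma extracts a soft design from an arbitrary safe policy. It uses the following published result.

\medskip\noindent\textbf{Reverse Minkowski theorem} \cite{rsd}. Let $\mathcal L\subset\R^q$ be a lattice whose sublattices, of all ranks, have determinant at least one. Then $\sum_{y\in\mathcal L\setminus\{0\}}e^{-\pi\omega^2\|y\|^2}\le1/2$ for $\omega=10(\log_2q+2)$.

\medskip\noindent\textbf{Lemma 5} We have $\sigma^*\le33(\log_2q+2)\rho^*$. If $q=1$, then (\ref{eq:soft}) is feasible with $\Sigma=1/4$ for every $\sigma>\sqrt3\,\rho^*$.
\begin{proof}
Take any policy of finite level $\rho$, and let the commands be independent and uniform on $[0,1]^q$. Since $C$ and $B$ have full column rank, $x_t$ and $e_t=u_t-w_t$ are uniformly bounded. Put
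\[
\bar e_t=\E[e_t\mid w_0,\ldots,w_{t-1}],\qquad n_t=e_t-\bar e_t,\qquad y_t=(x_t,\bar e_t).
\]
Then $x_{t+1}=[A\ B]y_t+Bn_t$, and $n_t$ is centered and uncorrelated with $y_t$. Hence
\[
\E x_{t+1}x_{t+1}^\top=[A\ B]\,\E[y_ty_t^\top]\,[A\ B]^\top+B\,\E[n_tn_t^\top]\,B^\top.
\]
Along a subsequence, the time averages of $\E y_ty_t^\top$ and $\E n_tn_t^\top$ converge to matrices $Z^0\succeq0$ and $\Sigma^0\succeq0$. The boundary terms vanish in the average, so
\begin{equation}
Z^0_{11}=[A\ B]Z^0[A\ B]^\top+B\Sigma^0B^\top,\qquad c_j^\top Z^0_{11}c_j\le\rho^2. \label{eq:limit}
\end{equation}

We next use the integrality of the actions to bound $\Sigma^0$ from below. Let $D\in\Z^{k\times q}$ have rank $k$. It induces a surjective homomorphism of tori, so $Dw_t$ is uniform modulo $\Z^k$. We have $Dn_t\equiv-Dw_t-D\bar e_t$ modulo $\Z^k$, and $\bar e_t$ is independent of $w_t$. Thus $Dn_t$ is uniform modulo $\Z^k$, and the same holds when $t$ is drawn independently and uniformly from a finite range.

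A random vector in $\R^k$ that is uniform modulo $\Z^k$ has a density bounded by one, and hence nonnegative differential entropy. The Gaussian maximizes entropy for a given covariance, so the covariance of such a vector has determinant at least $(2\pi e)^{-k}$. Passing to the limit,
\[
\det\bigl(D\,(2\pi e\Sigma^0)\,D^\top\bigr)\ge1\quad\text{for every such }D.
\]
Therefore $\Sigma^0\succ0$, and all sublattices of $(2\pi e\Sigma^0)^{1/2}\Z^q$ have determinant at least one. The reverse Minkowski theorem gives
\[
\sum_{k\in\Z^q\setminus\{0\}}\exp\bigl(-2\pi^2e\,\omega^2k^\top\Sigma^0k\bigr)\le\frac12,
\]
which is (\ref{eq:theta}) for $\Sigma=4e\omega^2\Sigma^0$. By (\ref{eq:limit}), this $\Sigma$ and $Z=4e\omega^2Z^0$ satisfy (\ref{eq:soft}) with $\sigma=2\sqrt e\,\omega\rho\le33(\log_2q+2)\rho$. Taking the infimum over policies proves the first claim.

For $q=1$, a density bounded by one has variance at least $1/12$, so $3\Sigma^0\ge1/4$. Hence $Z=3Z^0$ satisfies (\ref{eq:soft}) with $\Sigma=1/4$ and $\sigma=\sqrt3\,\rho$.
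\end{proof}

\end{document}
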